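# ON THE SCOPE OF FRACTIONAL PROGRAMMING: A CLASSIFICATION OF SEMIALGEBRAIC OBJECTIVES WITHOUT PLATEAUS

Claude

*Autonomous unpublished manuscript*

This paper determines which functions of several terms can be maximized efficiently, as a ratio can, through weighted sums of the terms over sets that need not be convex. The function is fixed, continuous, semialgebraic over the rationals, and constant on no open subset of its open convex domain. The answer is that its lower level sets must be cut out of the domain by a bounded number of half-spaces. For such functions an extension of Dinkelbach's algorithm [8] needs polynomially many subproblems on rational 0–1 programs. Every other function makes the closure problem NP-hard. For paths in acyclic networks there are three cases: polynomial, NP-hard, and an intermediate case which takes time $L^{\Theta(\log L)}$ on inputs of length $L$, the lower bound assuming the Exponential Time Hypothesis. Among rational functions, only quasi-convex functions of a single linear ratio belong to the first case. A numerical example is given in the Appendix.

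## 1. Introduction

A ratio $N(x)/D(x)$ can be maximized by repeatedly maximizing $N(x)-qD(x)$. This method, due to Isbell and Marlow [12] in the linear case and to Dinkelbach [8] in the nonlinear case, rests on a theorem which needs no convexity of the feasible set. For that reason it has become a basic tool of combinatorial optimization. Through the work of Megiddo [15] and others (see [6]), a ratio is known to be tractable on any class of 0–1 sets on which a linear function is tractable.

It is natural to ask which other functions of several terms share this property. The question is delicate even for paths. Nikolova, Kelner, Brand and Mitzenmacher [18] found the path most likely to meet a deadline, under normal travel times and a deadline exceeding the least mean, in quasi-polynomial time. Their method rests on Gusfield's bound [10] for the number of breakpoints of a parametric shortest path. Carstensen [5] showed that this bound is sharp; see also [16] and [9]. Her result limits methods that list the breakpoints, but it does not exclude other methods. Indeed, a ratio has just as many breakpoints and is easy. For mean–risk objectives and products there are approximation schemes [17], [13], but we know of no earlier superpolynomial lower bound for arbitrary exact algorithms on paths.

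We classify all objective functions $\varphi$ satisfying the assumptions stated at the beginning of Section 2.[^1] Call $\varphi$ *flat* if its lower level sets are given, within its domain, by a bounded number of linear inequalities. The results for maximization are as follows.

| $\varphi$ | Weighted sums needed | Closures | Paths in acyclic networks |
|---|---|---|---|
| flat | linear in the number of digits | polynomial | polynomial |
| quasi-convex, not flat | exponential in the number of digits | NP-hard | $L^{\Theta(\log L)}$ |
| not quasi-convex | no number suffices | NP-hard | NP-hard |

The lower bound in $L^{\Theta(\log L)}$ assumes the Exponential Time Hypothesis (ETH).

Section 2 describes the flat functions and shows that the rational ones are functions of a single ratio. Section 3 gives the algorithm, and Section 4 proves the remaining entries of the table. Section 5 applies the results to some familiar objectives.

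[^1]: Particular functions of two linear terms are known to be NP-hard over general polytopes; see Pardalos and Vavasis [20] and Matsui [14]. Bodirsky, Jonsson and von Oertzen [4] study a different question, in which a semialgebraic constraint may be imposed arbitrarily often on real variables.

## 2. The Relationship between Nonlinear Objectives and Parametric Programming

Let $\Omega$ be a nonempty open convex subset of the Euclidean space $E^p$, and let $\varphi$ be a continuous real function on $\Omega$. Throughout the paper we assume:

- $\varphi$ is *semialgebraic over the rationals*: its graph is described by a Boolean combination of polynomial inequalities with rational coefficients.
- $\varphi$ has *no plateau*: it is constant on no nonempty open set.

The function $\varphi$ is fixed, and constants may depend on it. Let $S$ be a nonempty compact set and $f:S\to\Omega$ a continuous map, whose components are the terms. We compare the problems

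$$\text{(I)}\qquad \max\{\varphi(f(x))\mid x\in S\},$$

$$\text{(II)}\qquad \max\{\ell(f(x))\mid x\in S\}\quad\text{for affine } \ell:E^p\to E^1 .$$

Put $U_q=\{y\in\Omega\mid\varphi(y)\le q\}$. The function $\varphi$ is *quasi-convex* if every $U_q$ is convex. It is *flat* if there is an $h\ge1$ such that, for every value $q$ of $\varphi$,

$$U_q=\{y\in\Omega\mid \ell_1(y)\le0,\dots,\ell_h(y)\le 0\}\tag{1}$$

with affine functions $\ell_j$ depending on $q$.

We use the following standard facts [2], [3].

- Semialgebraic sets are closed under first-order definitions, and their dimensions obey the usual rules for images and fibers.
- In a semialgebraic family, the number of connected components is bounded.
- A continuous semialgebraic function is $C^3$ outside a set of smaller dimension, and is Hölder continuous on compact semialgebraic sets.
- A fixed first-order formula with rational parameters can be decided in polynomial time. If it has a solution, one with algebraic coordinates of bounded degree can be found in polynomial time.

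Let $\Omega_0$ be the set of points near which $\varphi$ is $C^3$ with nonzero gradient. As there is no plateau, $\dim(\Omega\setminus\Omega_0)<p$. A point $y\in\Omega_0$ is *curved* if $v'\nabla^2\varphi(y)v>0$ for some $v$ orthogonal to $\nabla\varphi(y)$.

**Lemma 1:** If $\varphi$ is quasi-convex and has no curved point, then $\varphi$ is flat.

*Proof:* On $\Omega_0$, quasi-convexity gives $v'\nabla^2\varphi\,v\ge0$ for $v$ orthogonal to the gradient. Hence equality holds, and the unit normal is locally constant on each level surface in $\Omega_0$. Every component of $\Omega_0\cap\{\varphi=q\}$ therefore lies in a hyperplane $\{\ell=0\}$. If $\ell$ is oriented like the gradient, quasi-convexity gives $\ell\le0$ on $U_q$. The number of components is at most some $h_0$ independent of $q$.

For all but finitely many $q$, the set $B_q=\{\varphi=q\}\setminus\Omega_0$ has dimension at most $p-2$. Take such a $q>\inf\varphi$, and let $y\in\Omega\setminus U_q$. The lines through $y$ that meet $B_q$ fill a set of dimension at most $p-1$. So we can choose $a$ in the open set $\{\varphi<q\}$, on none of the hyperplanes, such that the segment $[a,y]$ misses $B_q$. This segment meets $\{\varphi=q\}$ in a point of $\Omega_0$. The corresponding $\ell$ vanishes there and is negative at $a$, so $\ell(y)>0$. Thus (1) holds for this $q$.

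Now let $q$ be any value of $\varphi$, and let $A$ be the affine hull of $U_q$. Choose $q_i\downarrow q$ of the kind just treated, and restrict their functions $\ell$ to $A$. Discard those which vanish identically, scale the others to norm one, and pass to a subsequence on which their number is constant and they converge. The limits $\ell_j$ are nonzero on $A$ and nonpositive on $U_q$. Hence they are negative at a relative interior point $a$ of $U_q$.

Suppose $y\in\Omega\cap A$ has $\ell_j(y)\le0$ for all $j$. Every point of $[a,y)$ satisfies these inequalities strictly. It therefore lies in $U_{q_i}$ for all large $i$, and so in $U_q$. By continuity $y\in U_q$. Adding inequalities that define $A$, we obtain (1) with $h=h_0+2p$. ∎

**Lemma 2:** If $\varphi$ is not quasi-convex, there are rational vectors $y,v$, an algebraic number $t_0$ and a rational $c>0$ such that $\varphi(y+tv)$ is strictly increasing on $[t_0-c,t_0]$ and strictly decreasing on $[t_0,t_0+c]$.

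*Proof:* For a nonempty open set of pairs $(y,v)$, the function $\varphi(y+tv)$ is defined on $[0,1]$ and somewhere exceeds both of its end values.

Call $(y,v,t)$ exceptional if $y+tv\in\Omega\setminus\Omega_0$, or if $y+tv\in\Omega_0$ and the gradient there is orthogonal to $v$. The exceptional triples form a set of dimension at most $2p$. Hence, outside a set of pairs of dimension less than $2p$, only finitely many $t$ are exceptional.

Choose such a rational pair in our open set. The function of $t$ is then piecewise strictly monotone. Its maximum on $[0,1]$ is attained at an interior exceptional value $t_0$, and this value is algebraic. ∎

We can now say how far the theorem of [8] extends.

**Theorem 1:**

a) Let $\varphi$ be flat, let $x_0\in S$, and take (1) for $q=\varphi(f(x_0))$. Then $x_0$ solves (I) if, and only if, the problems (II) for $\ell_1,\dots,\ell_h$ all have nonpositive maxima.

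b) A rational function $\varphi$ is flat if, and only if, $\varphi=\psi(N/D)$, where $N$ and $D$ are affine, $D>0$ on $\Omega$, and $\psi$ is a rational function of one variable which is quasi-convex on the range of $N/D$.

*Proof:*

a) Both conditions say that $f(S)\subseteq U_q$.

b) A function of the stated form is flat with $h=2$. Conversely, let $\varphi=P/Q$ be flat, where $P$ and $Q$ are coprime forms of equal degree in $p+1$ homogeneous coordinates.

For $\inf\varphi<q<\sup\varphi$, the boundary of $U_q$ in $\Omega$ has dimension $p-1$, so by (1) it contains an open piece of a hyperplane. Hence $P-qQ$ vanishes on a linear hyperplane $H_q\subset E^{p+1}$. These hyperplanes are distinct, and $Q$ vanishes identically on none of them, because $P$ and $Q$ are coprime.

Fix $q'$. For $q\ne q'$ the form $Q$ vanishes on $H_q\cap H_{q'}$, which leaves only finitely many possibilities for this intersection. So infinitely many $H_q$ contain one subspace $\{\ell_0=\ell_1=0\}$ of codimension two. Take linear coordinates $\ell_0,\ell_1,u_2,\dots,u_p$. Each polynomial $Q\,\partial P/\partial u_i-P\,\partial Q/\partial u_i$ vanishes on infinitely many hyperplanes and is therefore zero. Thus $\varphi$ is a nonconstant rational function of $\ell_1/\ell_0$.

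Now regard $\ell_0,\ell_1$ as affine functions on $E^p$. By continuity of $\varphi$ they have no common zero in $\Omega$. Some linear combination $D$ of them is therefore positive on $\Omega$: if they have common zeros elsewhere this follows by separation, and otherwise some combination equals $1$. Taking a second combination $N$, we get $\varphi=\psi(N/D)$. The lower level sets of $\psi$ are continuous images of the convex sets $U_q$, so they are intervals. ∎

## 3. A Method for Solving Problem (I) with Flat $\varphi$

In this section $\varphi$ is flat. No convexity is required of $S$ or $f$.

(A) Choose any $x_1\in S$ and go to (B) with $k=1$.

(B) Put $q_k=\varphi(f(x_k))$, and find $\ell_{k1},\dots,\ell_{kh}$ describing $U_{q_k}$ as in (1). For each $j$ solve

$$F_{kj}=\max\{\ell_{kj}(f(x))\mid x\in S\},$$

and let $x_{kj}$ be any solution.

(B₁) If $F_{kj}\le0$ for all $j$, stop. The point $x_k$ is optimal.

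(B₂) Otherwise let $x_{k+1}$ be a point among $x_{k1},\dots,x_{kh}$ with the largest value of $\varphi\circ f$, and return to (B) with $k+1$.

For a ratio, with $h=1$, this is the algorithm of [8].

We say that $f(S)$ has *height at most $M$* if $f(S)\subseteq\Delta^{-1}\{-M,\dots,M\}^p$ for a positive integer $\Delta\le M$.

**Theorem 2:** Let $\varphi$ be flat.

a) The algorithm stops, or $q_k$ converges to the maximum $q^*$ of (I) at a geometric rate.

b) If $f(S)$ has height at most $M$, then (B₂) is executed at most $2^{p+1}h\lceil p\log_2(2M+1)\rceil$ times.

c) Let $S$ range over a class of 0–1 sets on which rational linear functions can be maximized in polynomial time, and let $f$ be affine with rational coefficients. Then (I) can be solved exactly in polynomial time.

*Proof of Convergence:* Let $K$ be the convex hull of $f(S)$, and put $G_k=\{y\in K\mid\varphi(y)>q_k\}$. When $F_{kj}>0$, call

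$$C=\{y\in K\mid \ell_{kj}(y)>0\}$$

a *cap* of iteration $k$, and call $z=f(x_{kj})\in C$ its *apex*. The set $G_k$ is the union of these at most $h$ caps. In particular $q_{k+1}>q_k$ whenever (B₂) is executed. The *halved cap* $(C+z)/2$ is contained in $C$.[^2]

Halved caps from different iterations are disjoint. To see this, let $C,z$ belong to iteration $k$, and let $\tilde C,\tilde z,\tilde\ell,\tilde F$ belong to a later iteration $i$. Since $\varphi(z)\le q_{k+1}\le q_i$, we have $\tilde\ell(z)\le0$. Also $\tilde\ell\le\tilde F$ on $K$. Consequently

$$\tilde\ell\le \tilde F/2\ \text{ on }(C+z)/2,\qquad \tilde\ell>\tilde F/2\ \text{ on }(\tilde C+\tilde z)/2 .$$

a) Suppose the algorithm does not stop. Let $V_k$ be the volume of $G_k$ in the affine hull of $K$, which has dimension $d\ge1$. For each $i\ge k$, halve a largest cap of iteration $i$. This gives disjoint subsets of $G_k$, so

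$$V_k\ge 2^{-p}h^{-1}\sum_{i\ge k}V_i .$$

As the $V_i$ decrease, they are at least halved every $2^{p+1}h$ iterations.

Suppose $V_k<\rho^d\operatorname{vol}K$ with $\rho\le1$. The copy of $K$ shrunk by the factor $\rho$ toward an optimal point of $f(S)$ then contains a point with $\varphi\le q_k$. Now $K$ lies in a polytope inside $\Omega$, on which $\varphi$ is Hölder continuous with some exponent $\alpha>0$. Hence $q^*-q_k=O(\rho^\alpha)$, which proves a).

b) Suppose (B₂) is executed in iterations $1,\dots,k$. Let $n_t(i)$ be the number of points of $G_i$ in the grid $2^{-t}\Delta^{-1}\mathbb Z^p$. Then $n_0(i)\ge1$ for $i\le k$.

Halving a cap maps its grid points injectively into the next finer grid. Choosing in each iteration a cap with the most grid points, we obtain

$$n_{t+1}(i)\ge h^{-1}\sum_{j=i}^{k}n_t(j).$$

There are at least $(k/t)^t$ nondecreasing sequences of length $t$ in $\{1,\dots,k\}$. Therefore

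$$\left(\frac{k}{ht}\right)^t\le n_t(1)\le 2^{tp}(2M+1)^p .$$

With $t=\lceil p\log_2(2M+1)\rceil$ this gives $k\le2^{p+1}ht$.

c) Here $\log M$ is polynomial in the input length. Equation (1) for $q=q_k$ is a fixed first-order formula in the coefficients of the $\ell_{kj}$, with the rational parameter $f(x_k)$. So we can find algebraic coefficients of bounded degree and polynomial length. Their length does not grow with $k$.

By the usual lower bound for nonzero algebraic numbers, two distinct values of $\ell_{kj}$ on $f(S)$ differ by at least $2^{-\mathrm{poly}}$. A rational approximation of $\ell_{kj}$ with polynomially many digits therefore yields an exact solution of (II). The comparisons in (B₁) and (B₂) are again fixed formulas. ∎

[^2]: The use of half-size homothetic copies follows the argument of Danzer and Grünbaum [7] for antipodal sets.

## 4. The Complexity of Problem (I) When $\varphi$ Is Not Flat

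We consider two classes of 0–1 sets on which (II) is solvable in polynomial time.

- In the *closure problem*, $S$ consists of the 0–1 vectors satisfying given constraints $x_i\le x_j$. Problem (II) is a minimum cut problem [21].
- In the *path problem*, $S$ consists of the arc incidence vectors of the source–sink paths in a given directed acyclic graph.

In both cases $f$ is affine with rational coefficients, it is promised that $f(S)\subseteq\Omega$, and an exact solution of (I) is required. The binary length of the input is $L$.

ETH asserts that, for some $\epsilon>0$, 3-SAT in $n$ variables cannot be solved in time $O(2^{\epsilon n})$. It implies that 3-colorability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$ [11].

We first show that a curved point allows $\varphi$ to test position relative to a parabola.

**Lemma 3:** Suppose $\varphi$ has a curved point. There is a number $\bar q$ with the following property. Given a rational $g\in(0,1]$, one can compute in polynomial time a rational affine map $\Lambda:E^2\to E^p$ which sends the square $|\sigma|,|\tau|\le2$ into $\Omega$ and satisfies, on that square,

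$$\varphi(\Lambda(\sigma,\tau))>\bar q\ \text{ if }\ \tau-\sigma^2\le0,\qquad \varphi(\Lambda(\sigma,\tau))<\bar q\ \text{ if }\ \tau-\sigma^2\ge g .$$

The binary length of $\Lambda$ is linear in that of $g$.

*Proof:* At the curved point, take the plane spanned by a curved direction and the gradient. Perturb it to a plane $a+su+tw$ with $a,u,w$ rational, and put $\bar q=\varphi(a)$. For a small perturbation, $\varphi$ is strictly increasing in $t$ near $a$, and the level curve through $a$ is a graph

$$t=\gamma(s)=\gamma_1s-\gamma_2s^2+O(|s|^3),\qquad\gamma_2>0 .$$

Here $\gamma_1,\gamma_2$ are fixed algebraic numbers. Let $\rho=cg$, with a small rational constant $c>0$. Choose rationals $\alpha,\beta$ within $\rho^2$ of $\gamma_1,\gamma_2$, and define $\Lambda=a+su+tw$ by

$$s=\rho\sigma,\qquad t=\alpha\rho\sigma-\beta\rho^2(\tau-g/2).$$

Then, uniformly on the square,

$$t-\gamma(s)=\gamma_2\rho^2(\sigma^2-\tau+g/2)+O(\rho^3).$$

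In each of the two stated cases the first term has absolute value at least $\gamma_2\rho^2g/2$. For small $c$ it determines the sign. ∎

A *parabola instance* consists of a set $S$, rational affine functions $\sigma,\tau:S\to[-2,2]$, and a rational $g\in(0,1]$. It is *positive* if $\tau-\sigma^2\le0$ somewhere on $S$, and *negative* if $\tau-\sigma^2\ge g$ everywhere on $S$.

If $\varphi$ has a curved point, a solution of (I) with $f=\Lambda(\sigma,\tau)$ distinguishes these cases. By Lemma 3 it satisfies $\tau-\sigma^2<g$ in the positive case, and it cannot do so in the negative case.

**Lemma 4:** It is NP-hard to distinguish positive from negative parabola instances of the closure problem.

*Proof:* We ask whether a graph with vertices $1,\dots,n$ and edge set $\mathcal E$ has an independent set of size $k\le n$. As in [20] and [14], the variables receive geometrically graded weights.

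Take 0–1 variables $x_i,z_i$ and $u_{ij}$ $(i\ne j)$, subject to $u_{ij}\le x_i$ and $u_{ij}\le z_j$. Write $\bar x_j=1-z_j$ and $\pi_{ij}=x_i-u_{ij}$. Put $g=25^{-n}/(8n+8)$ and

$$\sigma=\sum_i5^{-i}\,\frac{x_i+\bar x_i}2,$$

$$\tau=\sum_i5^{-2i}\,\frac{x_i+\bar x_i}2+\sum_{i\ne j}5^{-i-j}\pi_{ij}+g\Big(k-\sum_ix_i+\sum_{ij\in\mathcal E,\ i<j}\pi_{ij}\Big).$$

For fixed $x,z$, the least $\tau$ is obtained with $u_{ij}=x_iz_j$, that is, with $\pi_{ij}=x_i\bar x_j$. Writing $e_i=x_i-\bar x_i$, we then have

$$\tau-\sigma^2=\frac14\sum_i5^{-2i}e_i^2-\frac12\sum_{i<j}5^{-i-j}e_ie_j+g\Big(k-\sum_ix_i+\sum_{ij\in\mathcal E,\ i<j}x_i\bar x_j\Big).$$

The first two sums together are at least $\frac18\sum_i5^{-2i}|e_i|$. If $e\ne0$, the whole expression is therefore at least $25^{-n}/8-gn=g$.

If $e=0$, it is $g$ times an integer. The least such integer is $k$ minus the independence number. So the instance is positive if the independent set exists, and negative otherwise. ∎

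The next lemma is the main step. A path in a small network cannot remember all its earlier choices. We let it make each choice many times, and use the parabola to force the repetitions to agree.[^3]

[^3]: The recursion, with a running sum stored in the vertex and mirrored copies of the preceding stage, is modeled on the parametric networks of Carstensen [5] and Mulmuley and Shah [16]; see also [9]. The additional requirements here are that the intended paths lie exactly on a parabola, that all others lie strictly above it, and that the choices can be tested against constraints.

**Lemma 5:** Given a graph with $m^2$ vertices, $m\ge2$, one can construct in time $2^{O(m)}$ a parabola instance of the path problem which is positive if the graph is 3-colorable, and otherwise is negative or has no path.

*Proof:* Divide the vertices into $m$ groups of size $m$. Encode the colorings of a group by the integers $0,\dots,\nu-1$, where $\nu=3^m$.

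a) *The sequence of steps.* A step $(j,\pm)$ has a level $j\in\{1,\dots,m\}$ and a sign. Define words recursively by

$$W_j^{\pm}=Z_{j-1}\cdots Z_1\ (j,\pm)\ Z_1\cdots Z_{j-1},\qquad Z_j=W_j^+W_j^- .$$

Thus $W_1^\pm$ is a single step, and $W_j^\pm$ has length $5^{j-1}$. We call the displayed step $(j,\pm)$ its *center*. By induction, $Z_j$ contains only levels at most $j$, and has equally many positive and negative steps at each level.

Concatenate the words $W_i^+W_j^+$ over all pairs $i<j$. The result has $T\le m^25^m$ steps and contains every level. Each step of level $j$ is the center of exactly one block $W_j^\pm$ of the recursion.

b) *The network.* At step $e$, with sign $s_e$, a path chooses a number $r_e\in\{0,\dots,\nu-1\}$. The vertex at which it does so records $e$, the running sum

$$b_e=\sum_{e'<e}s_{e'}r_{e'},\qquad |b_e|\le\nu T,$$

and one further number in $\{0,\dots,\nu-1\}$, initially zero.

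In each of the concatenated words $W_i^+W_j^+$, this further number is set to the choice made at the center of $W_i^+$. At the center of $W_j^+$, a choice is allowed only if it and the stored number properly color the union of groups $i$ and $j$. All other choices are free. After step $T$, every vertex is joined to the sink.

This layered network has $O(\nu^3T^2)=2^{O(m)}$ arcs. Any sum of terms, each depending on a single triple $(e,b_e,r_e)$, is a linear function of the path.

c) *Products.* Call level $l$ *consistent* for a path if all its steps carry the same choice $d_l$.

Let $e$ be a step of level $j$, and let $l<j$. The displayed formula for the block with center $e$ has one factor $Z_l$ to the left of $e$ and one to the right. Let $e^-$ and $e^+$ be the centers of the first halves $W_l^+$ of these two factors, respectively. Put

$$Q_{el}=s_e\,(b_{e^+}r_{e^+}-b_{e^-}r_{e^-}),\qquad |Q_{el}|\le2\nu^2T .$$

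If levels $1,\dots,l$ are consistent, none of the words $Z_1,\dots,Z_l$ changes the running sum. Hence $b_{e^-}=b_e$ and $b_{e^+}=b_e+s_er_e$. We conclude that

$$Q_{el}=r_ed_l\quad\text{whenever levels }1,\dots,l\text{ are consistent.}\tag{2}$$

Nothing is assumed here about the higher levels.

d) *The weights.* Let $\langle\cdot\rangle_j$ denote the average over the steps of level $j$. Put $\delta=1/(6m^2\nu^2T^3)$ and

$$\sigma=\sum_j\delta^j\langle r_e\rangle_j,\qquad \tau=\sum_j\delta^{2j}\langle r_e^2\rangle_j+2\sum_{l<j}\delta^{j+l}\langle Q_{el}\rangle_j .$$

By b), these are linear functions of the path. Their coefficients have length polynomial in $m$, and in each of them the absolute values of the individual terms sum to at most one.

Let $\mu_j$ and $v_j$ be the mean and the variance of the choices at level $j$. Then

$$\tau-\sigma^2=\sum_j\delta^{2j}v_j+2\sum_{l<j}\delta^{j+l}\big(\langle Q_{el}\rangle_j-\mu_j\mu_l\big).\tag{3}$$

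If every level is consistent, (3) is zero by (2).

Otherwise let $i$ be the first inconsistent level. The choices at this level are at most $T$ integers, not all equal, so $v_i\ge1/T^2$. By (2), the terms of the second sum with $l<i$ vanish. Fewer than $m^2/2$ terms remain. Each has $j+l\ge2i+1$ and a bracket of absolute value at most $3\nu^2T$. Therefore

$$\tau-\sigma^2\ge\frac{\delta^{2i}}{T^2}-3m^2\nu^2T\,\delta^{2i+1}=\frac{\delta^{2i}}{2T^2}\ge\frac{\delta^{2m}}{2T^2}=:g .$$

Finally, a path with all levels consistent exists exactly when some $d_1,\dots,d_m$ pass all the tests in b). This means that the graph is 3-colorable. ∎

For the matching upper bound we need a form of Gusfield's bound [10] in $p$ dimensions. Quasi-polynomial bounds for several parameters are known [9], [1]. We include the short doubling argument for completeness.

**Lemma 6:** If $\varphi$ is quasi-convex, the path problem can be solved in time $L^{O(\log L)}$.

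*Proof:* The maximum is attained at a vertex of the convex hull $K$ of $f(S)$. It suffices to list paths that include one for each vertex of $K$. After subdividing parallel arcs, let the network have $n$ vertices. The *total* of a path is the sum of its arc vectors. Call $w\in E^p$ generic if it is orthogonal to no nonzero difference of totals.

A *table of order $i$* assigns a path with at most $2^i$ arcs to each ordered pair of vertices that has one. Paths without arcs are allowed. We keep a list of tables such that, for every generic $w$, some table consists of paths that are $w$-optimal among those with at most $2^i$ arcs. For $i=0$ one table suffices.

Given a table, form for each pair the at most $n$ concatenations through an intermediate vertex. Comparing their totals defines at most $n^4$ hyperplanes in the space of $w$. These have $n^{O(p)}$ open cells, which can be listed in polynomial time. Choosing the best concatenations in a cell gives a table of order $i+1$, and the required property of the list is preserved.

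After $\lceil\log_2n\rceil$ rounds there are $n^{O(p\log n)}$ tables. Each vertex of $K$ is the unique maximizer for some generic $w$, so it is represented in one of them. ∎

The converse of Theorem 2 can now be proved.

**Theorem 3:** Let $\varphi$ satisfy the assumptions of Section 2, and suppose it is not flat.

a) Consider deterministic methods which find the maximum of (I), are given a bound $M$ on the height of $f(S)$, and otherwise learn only solutions $x$ of problems (II) together with $f(x)$. If $\varphi$ is not quasi-convex, no such method exists. If it is quasi-convex, every such method needs $M^{\Omega(1)}$ subproblems in the worst case.

b) The closure problem is NP-hard.

c) If $\varphi$ is not quasi-convex, the path problem is NP-hard. If it is quasi-convex, the path problem is solvable in time $L^{O(\log L)}$, but not in time $L^{o(\log L)}$ unless ETH fails.

*Proof:* Suppose first that $\varphi$ is not quasi-convex. There are three collinear rational points of which the middle one is strictly best. Deleting it changes the maximum of (I), while every problem (II) can still be answered with the same end point. This proves a).

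For b) and c), take a subset sum instance with positive integers $a_1,\dots,a_n$ and target $b$. Use Lemma 2 and put $\rho=c/(2+2b+2\sum a_i)$. Of the two numbers $\rho\lfloor t_0/\rho\rfloor$ and $\rho\lfloor t_0/\rho\rfloor+\rho$, let $t_1$ be one with the larger value of $\varphi(y+tv)$. Define

$$f(x)=y+\Big(t_1+2\rho\big(\textstyle\sum a_ix_i-b\big)\Big)v,\qquad x\in\{0,1\}^n .$$

All parameter values lie within $c$ of $t_0$. A point with $\sum a_ix_i=b$ is strictly better than every point with another sum. The set $\{0,1\}^n$ is a closure system without constraints, and it also describes the paths through a chain of $n$ two-way choices. Hence both problems are NP-hard.

Now suppose that $\varphi$ is quasi-convex. By Lemma 1 it has a curved point. Assertion b) follows from Lemmas 3 and 4, and the upper bound in c) is Lemma 6. By Lemmas 3 and 5, an algorithm with running time $L^{o(\log L)}$ would decide 3-colorability of graphs with $m^2$ vertices in time $2^{o(m^2)}$, contrary to ETH.

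For a), let $g=1/k^2$, let $S$ consist of the points $(i/k,\ i^2/k^2+g)$ for $0\le i\le k$, and let $f=\Lambda$. Adding any one of the points $P_i=(i/k,\ i^2/k^2)$ raises the maximum of (I) from below $\bar q$ to above it. All these instances have height $k^{O(1)}$.

A problem (II) maximizes an affine function of $(\sigma,\tau)$. The point $P_i$ can be strictly better than all of $S$ only if the coefficient of $\tau$ is negative. The problem then amounts to minimizing $\tau-2\lambda\sigma$ for some $\lambda$, and we need

$$(i/k-\lambda)^2<(j/k-\lambda)^2+1/k^2\quad\text{for all }j .$$

This holds for at most two indices $i$, the nearest on either side of $\lambda$. So after at most $k/2$ subproblems on $S$, some $S\cup\{P_i\}$ is still compatible with all the answers. ∎

## 5. Concluding Remarks

Theorems 1–3 single out the ratio. Let $\varphi$ be a nonconstant rational function with rational coefficients, continuous on $\Omega$. Under ETH, optimal paths can be found in polynomial time exactly when $\varphi$ is a quasi-convex function of one linear ratio. For closures the same statement holds if P ≠ NP.

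The middle case contains three much-studied path problems. On the positive quadrant, $-y_1y_2$ gives the minimum product path, and $-y_1-\sqrt{y_2}$ gives the path with least mean plus standard deviation. On the part where $y_1<1$, the function $(1-y_1)/\sqrt{y_2}$ gives the deadline problem of [18]. Each is quasi-convex and not flat. Under ETH, therefore, none is polynomial, none is NP-hard, and the logarithmic exponent in [18] has the right order.

Positive arc data suffice for these lower bounds. Every path in Lemma 5 has $T+1$ arcs, so the constant part of $\Lambda$ can be spread evenly over them. It then dominates the other contributions, which are $O(\rho)$ with $\rho\le c/T^2$.

Paths in an acyclic network correspond to perfect matchings in the bipartite graph obtained by splitting the vertices. Hence, under ETH, flatness is also the exact condition for polynomial solvability of the assignment problem. Some more special structures allow more: on matroids, convex functions of a fixed number of terms can be maximized in polynomial time [19].

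The iteration bound in Theorem 2 depends on the number of digits of the data; we have not proved a strongly polynomial bound. We have also not classified functions with plateaus.

## Appendix

The internal rate of return is a flat function which is not rational. Let $y_0>0$ be an outlay, and let $y_1,y_2>0$ be the receipts after one and two periods. One plus the rate is

$$\varphi(y)=\Big(y_1+\sqrt{y_1^2+4y_0y_2}\Big)\Big/(2y_0).$$

For $q>0$, the inequality $\varphi(y)\le q$ is equivalent to $-q^2y_0+qy_1+y_2\le0$. Thus $h=1$.

Suppose that a project with vector $(10,5,6)$ is compulsory, and that any of the projects

$$a=(10,11,0),\qquad b=(10,0,16),\qquad c=(5,4,6)$$

may be added. Problem (II) selects the projects on which $-q^2y_0+qy_1+y_2$ is positive. Starting with no optional project, the algorithm proceeds as follows.

| $k$ | Projects in $x_k$ | $f(x_k)$ | $q_k$ | Solution of (II) | $F_{k1}$ |
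|---|---|---|---|---|---|
| 1 | none | $(10,5,6)$ | 1.0639 | $a,b,c$ | 9.660 |
| 2 | $a,b,c$ | $(35,20,28)$ | 1.2247 | $b,c$ | 1.527 |
| 3 | $b,c$ | $(25,9,28)$ | 1.2535 | $b,c$ | 0 |

It stops with projects $b$ and $c$. The maximum is $q^*=(9+\sqrt{2881})/50$, a return of about 25.35 per cent.
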